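\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\T}{\mathcal{T}}
\newcommand{\hD}{\widehat{D}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\Bid}{\mathcal{B}}
\newcommand{\Itm}{\mathcal{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{\bf A stitch in time: Fast sparse metric repair}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse metric repair asks for the fewest entries of an $n\times n$ matrix of distances that must be changed to obtain a metric. The algorithms known so far are either fast or accurate. In cubic time the best guarantee is a logarithmic factor. The constant factors obtained recently, $6.174$ in general and $3.326$ when distances may only increase, need an exact solution of a linear program with $\Theta(n^2)$ variables and $\Theta(n^3)$ constraints.

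We show that a constant factor costs little more than finding the violations. Given the list of the $m$ broken triangles, we repair the metric in time $m^{1+o(1)}$, up to logarithmic factors, and change at most $4+\eps$ times the optimal number of entries. For increase only repair the factor is $3$. With no list, we obtain the factors $4+\eps$ and $3+\eps$ from polylogarithmically many min-plus products, the operation used to check whether a matrix is a metric. For polynomially bounded integer distances this is truly subcubic. The main tool is that the dual solutions of $n$ separate matching problems, one at each point, always fit together into a metric.
\end{abstract}

\section{INTRODUCTION}

Algorithms for clustering, search and network design often rely on the triangle inequality, and measured distances often violate it. One remedy is to replace the data by the nearest metric in some norm~\cite{Brickell}. When only a few measurements are wrong, it is more natural to change as few entries as we can. Gilbert and Jain~\cite{GJ} called this \emph{sparse metric repair}. Fan, Raichel and Van Buskirk~\cite{FRV} introduced it independently as metric violation distance.

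Repair is a preprocessing step, so its running time matters. Gilbert and Jain sought combinatorial algorithms that run in cubic time in general, and much faster when they are told which triangles are broken. With a list of the $m$ broken triangles, their target was time $O(mn)$. They obtained a sparsity guarantee when distances may only decrease, where the problem is one of shortest paths. Their algorithms for the increase only and general problems have no approximation guarantee.

Both of these problems are as hard to approximate as vertex cover, and Fan et al.~\cite{FRV} gave $O(\OPT^{1/3})$-approximations for them. For the general problem, Cohen-Addad, Fan, Lee and de Mesmay~\cite{CFLM} gave an $O(\log n)$-approximation in time $O(n^3)$ and showed that their analysis is tight. A kernel of Bandyapadhyay et al.~\cite{BLL} improves the factor to $O(\log \OPT)$ in the same time. Very recently Fan~\cite{Fan}, extending an entropy argument of Tan and Teske~\cite{TT}, proved that every $\ell_1$-nearest metric is a $6.174$-approximation, and a $3.326$-approximation in the increase only case. This requires an exact optimum of a linear program with a constraint for each triangle, broken or not. As Fan points out, a nearly optimal solution may change every entry.

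We carry out the program of Gilbert and Jain with constant factor guarantees. Given the $m$ broken triangles, we compute a $3$-approximate increase only repair (Theorem~\ref{thm:io}) and a $(4+\eps)$-approximate general repair (Theorem~\ref{thm:gen}) in time almost linear in $m$. Both factors improve on those of~\cite{Fan}. The time is never worse than $n^{3+o(1)}$ for polynomially bounded distances, and when few triangles are broken it is far less than the size of the matrix.

Without the list, we obtain the factors $3+\eps$ and $4+\eps$ from polylogarithmically many min-plus products (Theorem~\ref{thm:mp}). Any approximation algorithm must at least recognize a metric, and that task is equivalent to the min-plus product under subcubic reductions~\cite{WW}. Alman and Vassilevska Williams~\cite{AVW} recently showed that the min-plus product takes truly subcubic time, so the same now holds for constant factor metric repair.

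The difficulty in metric repair is that fixing one triangle can break others. Our main observation is that this cascade can be avoided. Let each point fix the broken triangles whose two short sides meet at that point, at least total cost, ignoring what all other points do. This is the dual of a bipartite matching problem. If all points break ties by the same rule, then the combined result is a metric.

Sections~\ref{sec:prelim} and~\ref{sec:problem} give the notation and the problem. Section~\ref{sec:algos} treats increase only repair, then general repair, and then repair without a list of broken triangles.

\section{Preliminaries and Notation}\label{sec:prelim}

All matrices of distances are symmetric and nonnegative, with zero diagonal, and are indexed by $n\ge3$ points. A \emph{pair} is an unordered pair of distinct points. We write $D\preceq H$ for entrywise inequality.

Following~\cite{GJ}, the \emph{triangle} $ijk=jik$ of a matrix $H$, on three distinct points, stands for the inequality $H_{ij}\le H_{ik}+H_{jk}$. Its \emph{left side} is $ij$, its \emph{right sides} are $ik$ and $jk$, and its \emph{apex} is $k$. It is \emph{broken} if its \emph{excess}
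\[
v_k(i,j)=H_{ij}-H_{ik}-H_{jk}
\]
is positive. Note that $v_k(i,j)\le0$ whenever two of $i,j,k$ coincide. The set of broken triangles is $\T(H)$, and $H$ is \emph{metric} if $\T(H)$ is empty. Distinct points may be at distance zero.

Input distances are integers between $0$ and $W$, and we can read any entry in constant time. The accuracy $\eps>0$ is a fixed constant, and $\tO$ hides powers of $\log(nW)$. A \emph{min-plus product} takes two $n\times n$ integer matrices $X,Y$ with entries of size $(nW)^{O(1)}$ and returns $\min_t(X_{it}+Y_{tj})$ for all $i,j$. We also allow infinite entries, which can be simulated by large integers.

We use the following algorithms.
\begin{itemize}
\item A minimum cost flow in a graph with $M$ edges, unit capacities and integer costs of size at most $W$ can be found in time $M^{1+o(1)}\log (2W)$~\cite{mincost}. This includes maximum weight bipartite matching.
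\item Single source shortest paths in a directed graph with $M$ edges, integer lengths of size at most $W$ and no negative cycle can be found in expected time $M\log^{O(1)}(MW)$~\cite{BNW}.
\item When $W=n^{O(1)}$, a min-plus product takes time $\tO(n^{2.9964})$~\cite{SY}.
\end{itemize}

\section{Sparse Metric Repair Problem Statement}\label{sec:problem}

Given a corrupted matrix $D$, we seek a metric $\hD$ that differs from $D$ on as few pairs as possible. The output is the list of changed pairs with their new values. We put $m=|\T(D)|$ and assume $m>0$. There are two versions.

\medskip\noindent\textbf{Increase Only Metric Repair (IOMR)}: We require $D\preceq\hD$. The optimum is $\OPT^+$.

\medskip\noindent\textbf{General Metric Repair}: Any metric $\hD$ is allowed. The optimum is $\OPT$.

\medskip
A repair must touch every broken triangle, but a set of pairs that touches every broken triangle need not support a repair. For example, let $D_{12}=D_{23}=D_{34}=1$, $D_{13}=D_{24}=2$ and $D_{14}=4$. The pairs $13$ and $24$ meet both broken triangles, yet the path $1,2,3,4$ is shorter than $D_{14}$ whatever values they receive. Nevertheless, all our guarantees are proved against a certificate that involves only triangles.

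Let $B\subseteq A$ be sets of pairs. We say that $(A,B)$ \emph{guards} $H$ if, in every broken triangle of $H$ with one right side outside $A$, the other right side is in $B$. The \emph{cost} of the guard is $|A|+2|B|$. If $S$ is the set of pairs changed by an optimal increase only repair, then $(S,S)$ guards $D$ and has cost $3\,\OPT^+$.

\section{Algorithms for Metric Repair}\label{sec:algos}

\subsection{Increase Only Metric Repair}\label{sec:io}

The increase only algorithm of~\cite{GJ} visits one apex at a time, and uses a fixed order of the points to decide which right side to raise. We make this decision by optimization, and we treat the apexes independently. The \emph{local problem} at $k$ asks for vectors $f,g\in\mathbb R^n$ as follows:
\begin{equation}\label{eq:local}
\begin{aligned}
&\text{minimize lexicographically} && \Big(\sum_i \big(f(i)+g(i)\big),\ \sum_i g(i)\Big)\\
&\text{subject to} && f(i)+g(j)\ge H_{ij}\quad\text{for all } i,j,\\
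&&& f(k)=g(k)=0 .
\end{aligned}
\end{equation}
The constraints that involve the index $k$ say that $f(i),g(i)\ge H_{ik}$. The problem is feasible and the first objective has compact sublevel sets, so an optimum exists. We view $f$ and $g$ as two copies of a corrected $k$th row. Similar constraints define Isbell's injective hull~\cite{Isbell}, and the tie-breaking rule selects an extreme point of the core of an assignment game~\cite{SS}.

\begin{algorithm}[ht]
\caption{Local Repair}\label{alg:local}
\KwIn{Matrix $H$ and the list $\T(H)$}
\KwResult{Metric $\hD$ with $H\preceq\hD$}
\lFor{each point $k$}{let $(f_k,g_k)$ be an optimum of \eqref{eq:local}}
$\hD_{kl}=\max\{f_k(l),f_l(k)\}$ for all $k,l$
\end{algorithm}

Algorithm~\ref{alg:local} never checks the triangles of its output. The next lemma shows that it does not have to.

\begin{lemma}\label{lem:metric}
The output of Algorithm~\ref{alg:local} satisfies $\hD_{kl}=\|f_k-f_l\|_\infty\ge H_{kl}$ for all $k,l$. In particular, it is metric.
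\end{lemma}

\begin{proof}
We first note that $f_k\ge g_k$. Since $H$ is symmetric, $(\max\{f_k,g_k\},\min\{f_k,g_k\})$ is feasible at $k$. It has the same first objective as $(f_k,g_k)$, and it has a smaller second objective unless $f_k\ge g_k$.

Now fix $k\ne l$. Let $M$ be the largest of the $2n$ numbers $f_k(i)-f_l(i)$ and $g_l(j)-g_k(j)$, and let
\[
X=\{i: f_k(i)-f_l(i)=M\},\qquad Y=\{j: g_l(j)-g_k(j)=M\}.
\]
We claim that $M\le\max\{f_k(l),g_l(k)\}$. Suppose not. The four numbers indexed by $k$ or $l$ are $-f_l(k)$, $f_k(l)$, $g_l(k)$ and $-g_k(l)$. All are less than $M$, so $X\cup Y$ contains neither $k$ nor $l$. Moreover,
\begin{align*}
f_k(i)+g_k(j)&>f_l(i)+g_l(j)\ge H_{ij} &&\text{for } i\in X,\ j\notin Y,\\
f_l(i)+g_l(j)&>f_k(i)+g_k(j)\ge H_{ij} &&\text{for } i\notin X,\ j\in Y.
\end{align*}
Hence, for small $t>0$, the vectors $(f_k-t\one_X,\ g_k+t\one_Y)$ are feasible at $k$, and the vectors $(f_l+t\one_X,\ g_l-t\one_Y)$ are feasible at $l$. The objective at $k$ changes by $t\,(|Y|-|X|,\ |Y|)$, and the objective at $l$ changes by the negative of this vector. The vector is nonzero because $X\cup Y$ is nonempty. So one of the two solutions improves, a contradiction.

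By the claim and $g_l\le f_l$, we have $f_k(i)-f_l(i)\le\hD_{kl}$ for every $i$. Exchanging $k$ and $l$ gives $\|f_k-f_l\|_\infty\le\hD_{kl}$. The coordinates $k$ and $l$ give the reverse inequality. Finally, $\hD_{kl}\ge f_k(l)\ge H_{kl}$.
\end{proof}

The same perturbation shows that the output is sparse.

\begin{lemma}\label{lem:sparse}
If $(A,B)$ guards $H$, then Algorithm~\ref{alg:local} changes at most $2|B|$ pairs outside $A$.
\end{lemma}

\begin{proof}
Fix $k$. Let $X=\{i\ne k: ik\notin A,\ f_k(i)>H_{ik}\}$ and $Y=\{j: jk\in B\}$. For $i\in X$ and $j\notin Y$, the guard gives
\[
H_{ij}\le H_{ik}+H_{jk}<f_k(i)+g_k(j).
\]
So $(f_k-t\one_X,\ g_k+t\one_Y)$ is feasible for small $t>0$, and optimality gives $|X|\le|Y|$. Sum this over $k$. Each changed pair outside $A$ is counted at least once on the left, and each pair of $B$ is counted twice on the right.
\end{proof}

\begin{lemma}\label{lem:time}
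Algorithm~\ref{alg:local} can be implemented in expected time $\tO(|\T(H)|^{1+o(1)})$.
\end{lemma}

\begin{proof}
Let $m_k$ be the number of broken triangles with apex $k$. Substitute $f(i)=H_{ik}+\alpha_i$ and $g(j)=H_{jk}+\beta_j$ in~\eqref{eq:local}. The constraints become
\[
\alpha,\beta\ge0,\qquad \alpha_i+\beta_j\ge v_k(i,j).
\]
Only positive excesses matter. They define a weighted bipartite graph with $2m_k$ edges. All variables that do not meet an edge are zero at the optimum, and we do not store them. Minimizing $\sum\alpha_i+\sum\beta_j$ is the linear programming dual of maximum weight matching in this graph.

Compute a maximum weight matching. By complementary slackness, a feasible $(\alpha,\beta)$ minimizes the first objective exactly when the matched edges are tight and the unmatched variables are zero. In terms of $\alpha$, $-\beta$ and one extra variable fixed at zero, these conditions form a feasible system of $O(m_k)$ difference constraints. The extra variable reaches all others in the constraint graph. The shortest path distances from it are therefore the componentwise largest solution, and this solution minimizes $\sum\beta_j$.

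Thus the apex $k$ costs $\tO(m_k^{1+o(1)})$, and $\sum_k m_k=|\T(H)|$. The changed pairs and their values are read off from the nonzero $\alpha_i$.
\end{proof}

The algorithm does not need to know a guard. We may therefore apply the three lemmas with $H=D$ and the guard $(S,S)$ of an optimal repair.

\begin{theorem}\label{thm:io}
Given $D$ and the list of its $m$ broken triangles, Algorithm~\ref{alg:local} returns an increase only repair that changes at most $3\,\OPT^+$ pairs, in expected time $\tO(m^{1+o(1)})$.
\end{theorem}

Lemmas~\ref{lem:metric} and~\ref{lem:sparse} hold for real entries as well. They give a completion bound, for which the previous value was $5.174h$~\cite[Theorem 3]{Fan}.

\begin{corollary}
Suppose that a partial matrix has $h$ missing pairs and that no fully specified triangle is broken. Then it can be completed to a metric after increasing at most $2h$ specified distances.
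\end{corollary}

\begin{proof}
Set the missing entries to zero, and let $A=B$ be the set of missing pairs. The left side of a broken triangle is positive, hence specified, so one of its right sides is missing. Thus $(A,B)$ is a guard.
\end{proof}

\subsection{General Metric Repair}\label{sec:gen}

In the general problem we first lower some distances and then call Algorithm~\ref{alg:local}. We must choose which distances to lower. We must also lower them with care, since setting one entry to zero can break $n-2$ new triangles.

To choose them, give each pair $e$ two \emph{slots}, $e^-$ and $e^+$. The broken triangle $ijk$ occupies the slots $ij^-$, $ik^+$ and $jk^+$. A \emph{fractional cover} assigns a value $x_s\ge0$ to each slot so that the slots of each triangle in $\T(D)$ sum to at least $1$. Let $\LP$ be the least total value $|x|$ of such a cover. Every repair gives a cover, with value $1$ on $e^-$ if it decreases $e$ and on $e^+$ if it increases $e$. Hence $\LP\le\OPT$. If the slots $e^-$ are removed, we obtain in the same way an optimum $\LP^+\le\OPT^+$.

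We find a good cover by multiplicative weights, in the manner of~\cite{LN,Young}. We include the analysis because Section~\ref{sec:mp} needs it to tolerate errors. Fix a constant $0<\delta\le1/10$. Given a counter $y_s$ for each slot, the \emph{weight} of a broken triangle $t$ is $\omega_t=\exp(-\delta\sum_{s\in t}y_s)$, and the \emph{load} of a slot is $\ell_s=\sum_{t\ni s}\omega_t$.

\begin{algorithm}[ht]
\caption{Fractional Cover}\label{alg:cover}
\KwIn{Corrupted matrix $D$}
\KwResult{Fractional cover $x$}
$y=0$ and $R=\lceil5\delta^{-2}\ln n\rceil$\\
\For{$r=1$ \KwTo $R$}{
 estimate all loads within a factor $e^{\delta}$\\
 add $1$ to $y_s$ for every slot $s$ whose estimate is at least $2n e^{-\delta(r+1)}$
}
estimate the loads again, and let $\lambda$ be $e^\delta$ times the largest estimate\\
$x=\delta y/\ln(1/\lambda)$
\end{algorithm}

\begin{lemma}\label{lem:cover}
Algorithm~\ref{alg:cover} returns a fractional cover with $|x|\le e^{7\delta}\LP$. If the slots $e^-$ are removed, it returns one with $|x|\le e^{7\delta}\LP^+$.
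\end{lemma}

\begin{proof}
The proof is the same in both cases. Put $\mu_r=2ne^{-\delta r}$. We claim that all loads are at most $\mu_r$ after round $r$. This is clear for $r=0$. In round $r$, the load of an incremented slot falls by a factor of at least $e^\delta$, and every other slot already has load below $\mu_r$. This proves the claim.

Let $\Phi=\sum_t\omega_t$, and let $x^*$ be an optimal cover. At the start of round $r$ we have $\Phi\le\sum_sx^*_s\ell_s\le\mu_{r-1}\LP$. So each slot incremented in this round has load at least $e^{-3\delta}\mu_{r-1}\ge e^{-3\delta}\Phi/\LP$. A triangle with $c\le3$ incremented slots loses a fraction $1-e^{-c\delta}\ge c\delta e^{-3\delta}$ of its weight. Hence a round with $\nu$ increments multiplies $\Phi$ by at most $1-\delta e^{-6\delta}\nu/\LP$, and at the end
\[
\Phi\le n^3\exp\big(-\delta e^{-6\delta}|y|/\LP\big).
\]
We have $\max_s\ell_s\le\lambda\le e^{2\delta}\min\{\mu_R,\Phi\}$. It follows that
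\[
\ln(1/\lambda)\ge\frac{4\ln n}{\delta}
\qquad\text{and}\qquad
\ln(1/\lambda)+4\ln n\ge\frac{\delta e^{-6\delta}|y|}{\LP}.
\]
Every weight is at most $\lambda$, so $x$ is a cover. The two inequalities give $|x|\le e^{6\delta}(1+\delta)\LP$.
\end{proof}

We round the cover with correlated thresholds, as is done for vertex covers in partite hypergraphs~\cite{AHK}. The set $Z$ below holds the pairs that we will lower.

\begin{lemma}\label{lem:round}
From a fractional cover $x$ we can compute, in time nearly linear in the size of its support, sets of pairs $Z\subseteq B\subseteq A$ with $|A|+2|B|\le4|x|$ such that
\begin{equation}\label{eq:ZAB}
\text{no } ijk\in\T(D) \text{ has } ij\notin Z,\ ik\notin A \text{ and } jk\notin B.
\end{equation}
If $x$ vanishes on the slots $e^-$, we can take $Z=\emptyset$ and $|A|+2|B|\le3|x|$.
\end{lemma}

\begin{proof}
For $\theta\in(0,1)$ let
\[
Z=\{e: x_{e^-}\ge\tfrac{3-3\theta}4\},\quad
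B=Z\cup\{e: x_{e^+}\ge\tfrac{1+2\theta}4\},\quad
A=Z\cup\{e: x_{e^+}\ge\tfrac\theta4\}.
\]
The thresholds sum to $1$, which gives~\eqref{eq:ZAB}. Let $\theta$ be uniform, and consider the expectation of $|A|+2|B|$. A slot $e^-$ of value $z$ contributes at most $3\cdot 4z/3=4z$. A slot $e^+$ of value $z$ contributes at most $\min\{1,4z\}+\max\{0,4z-1\}=4z$.

For the last statement take $A=\{e:x_{e^+}\ge\theta/2\}$ and $B=\{e:x_{e^+}\ge1-\theta/2\}$. A slot of value $z$ now contributes $2z$ if $z\le1/2$, and $\min\{4z-1,3\}\le3z$ otherwise. In both cases we find the best $\theta$ by sorting the values at which the sets change.
\end{proof}

Next we lower the pairs of $Z$. Each lowered pair takes the length of a two-step path, and we limit the number of times that any pair is used in such a path. This limit lets us trace each new broken triangle back to an old one.

\begin{algorithm}[ht]
\caption{Lowering with Witnesses}\label{alg:lower}
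\KwIn{Corrupted matrix $D$, the list $\T(D)$, the set $Z$, an integer $q\ge1$}
\KwResult{Matrix $H\preceq D$ and a set $E$ of exhausted pairs}
$H=D$ and $E=\emptyset$\\
\For{each $ij\in Z$}{
 call $k$ available if $ijk\in\T(D)$ and $ik,jk\notin E$\\
 \If{some point is available}{
  let the \emph{witness} $w$ be an available point minimizing $D_{iw}+D_{wj}$\\
  $H_{ij}=D_{iw}+D_{wj}$\\
  charge $ij$ to both $iw$ and $wj$, and add to $E$ any pair that now has $q$ charges
 }
}
\end{algorithm}

\begin{lemma}\label{lem:lower}
Let $Z\subseteq B\subseteq A$ satisfy~\eqref{eq:ZAB}. After Algorithm~\ref{alg:lower}, $(A\cup E,B\cup E)$ guards $H$ and has cost at most $(1+2/q)(|A|+2|B|)$. Moreover, $\T(H)$ has size $O(q^2m)$ and can be listed in time $\tO(q^2m)$.
\end{lemma}

\begin{proof}
Suppose that $ijk\in\T(H)$, with $ik\notin A\cup E$ and $jk\notin B\cup E$. Neither right side was lowered, so $ijk\in\T(D)$, and~\eqref{eq:ZAB} gives $ij\in Z$. But then $k$ was available for $ij$, so $H_{ij}\le D_{ik}+D_{jk}$, a contradiction. This proves that we have a guard. There are at most $2|Z|$ charges, so the added cost is at most $3|E|\le6|Z|/q\le(2/q)(|A|+2|B|)$.

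To list $\T(H)$, define three sets of ordered triples $(i,k,j)$ of distinct points:
\[
L_0:\ D_{ij}>D_{ik}+D_{kj},\qquad
L_1:\ D_{ij}>H_{ik}+D_{kj},\qquad
L_2:\ D_{ij}>H_{ik}+H_{kj}.
\]
Then $L_0\subseteq L_1\subseteq L_2$. We are given $L_0$, which has size $2m$. Since $H\preceq D$, every broken triangle of $H$ appears in $L_2$.

Let $(i,k,j)\in L_1\setminus L_0$. Then $ik$ has a witness $w$, and $D_{ij}>D_{iw}+D_{wk}+D_{kj}$. In particular $w\ne j$. Either $(i,w,j)\in L_0$, or $D_{wj}\ge D_{ij}-D_{iw}>D_{wk}+D_{kj}$ and so $(w,k,j)\in L_0$.

Let $(i,k,j)\in L_2\setminus L_1$. Then $kj$ has a witness $w$, and $D_{ij}>H_{ik}+D_{kw}+D_{wj}$. In particular $w\ne i$. Either $(i,w,j)\in L_0$, or $D_{iw}\ge D_{ij}-D_{wj}>H_{ik}+D_{kw}$ and so $(i,k,w)\in L_1$.

In every case the new triple consists of two points of a triple in the preceding set, together with an endpoint of a pair that was charged to a side of that triple. Each side carries at most $q$ charges. So each triple of $L_0$ yields $O(q)$ candidates for $L_1$, and each triple of $L_1$ yields $O(q)$ candidates for $L_2$. We test each candidate directly and discard duplicates.
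\end{proof}

\begin{theorem}\label{thm:gen}
Given $D$ and the list of its $m$ broken triangles, we can compute a repair that changes at most $(4+\eps)\OPT$ pairs, in expected time $\tO(m^{1+o(1)})$.
\end{theorem}

\begin{proof}
Run Algorithm~\ref{alg:cover}, computing the loads in each round by a scan of the list. Round the cover by Lemma~\ref{lem:round}. Run Algorithm~\ref{alg:lower}, storing only the entries where $H$ differs from $D$, and list $\T(H)$. For constant $\delta$ and $q$, these steps take time $\tO(m)$. Finally, run Algorithm~\ref{alg:local} on $H$.

The matrices $H$ and $D$ agree outside $A$. By Lemmas~\ref{lem:sparse} and~\ref{lem:lower}, the output differs from $D$ on at most
\[
|A\cup E|+2|B\cup E|\le 4e^{7\delta}(1+2/q)\,\OPT
\]
pairs. Choose $\delta$ small and $q$ large in terms of $\eps$.
\end{proof}

The integrality of $D$ was used only in Lemma~\ref{lem:time}. With the Hungarian method and Bellman--Ford in that lemma, Theorems~\ref{thm:io} and~\ref{thm:gen} hold for real distances, deterministically, with $mn\log^{O(1)}n$ arithmetic operations.

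\subsection{Repair without a List of Broken Triangles}\label{sec:mp}

There may be $\Theta(n^3)$ broken triangles, so a subcubic algorithm can neither list them nor write down the local problems. We replace the exact optimality used in Lemma~\ref{lem:metric} by an expansion property that tolerates errors. We then obtain this property at all apexes together, in polylogarithmically many rounds of matrix products.

Let $(A,B)$ be a known guard of an integer matrix $H$. At each point $k$ we set up a market with
\[
\text{\emph{bidders} } \Bid_k=\{i: ik\in B\}
\qquad\text{and}\qquad
\text{\emph{items} } \Itm_k=\{j\ne k: jk\notin A\}.
\]
Item $j$ has value $v_k(i,j)$ to bidder $i$, and has a price $p_k(j)\ge0$. The \emph{options} of a bidder are the items and an opt-out, whose value and price are both $0$. The \emph{net value} of an option is its value minus its price. The \emph{utility} of a bidder is the largest net value of its options. An option is \emph{$\gamma$-good} for the bidder if its net value is at least the utility minus $\gamma$.

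Put $\eta=n^{-2}$. The prices $p_k$ are \emph{expanding} if, for every nonempty set $X$ of bidders whose utilities exceed $\eta$, more than $|X|$ items are $\eta$-good for at least one member of $X$. We will keep the pairs
\[
K=\{kl\notin A: p_k(l)=p_l(k)=0\}.
\]
The proof of the next lemma exchanges the end vertices of a path that is too short. Exchanges between such paths also underlie the entropy arguments of~\cite{TT,Fan}.

\begin{lemma}\label{lem:paths}
If the prices are expanding at every point, then every path in $K$ from $i$ to $j$ has $H$-length at least $H_{ij}$.
\end{lemma}

\begin{proof}
Consider a walk in $K$ from $k$ to $l$, with $r\ge0$ edges and length $d$. For $i\in\Itm_k$ and $j\in\Itm_l$ put
\[
\Psi(i,j)=H_{ij}-\big(H_{ik}+p_k(i)\big)-d-\big(H_{lj}+p_l(j)\big).
\]
We prove by induction on $r$ that $\Psi\le r(n+1)\eta$. For $r=0$ this follows from the guard, because $ik$ and $jk$ are both outside $A$.

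Let $r\ge1$ and $\gamma=(r-1)(n+1)\eta$. The point $l$ is an item of price zero at the preceding vertex of the walk. So the induction hypothesis gives $H_{il}\le H_{ik}+p_k(i)+d+\gamma$ for every $i\in\Itm_k$, and hence
\[
v_l(i,j)-p_l(j)\ge\Psi(i,j)-\gamma .
\]
Suppose that $\Psi(i,j)>\gamma+\eta$. Then the triangle $ijl$ is broken. Since $lj\notin A$, the point $i$ is a bidder at $l$, and its utility exceeds $\eta$. The function $\Psi(i,\cdot)$ differs by a constant from the net values of this bidder. Therefore every item $j'$ that is $\eta$-good for $i$ has $\Psi(i,j')\ge\Psi(i,j)-\eta$. Reversing the walk gives the same conclusions for $j$ as a bidder at $k$.

Now suppose that $M=\max\Psi$ exceeds $\gamma+(n+1)\eta$. Let $X_t$ and $Y_t$ be the sets of first and second coordinates of the $(i,j)$ with $\Psi(i,j)\ge M-t\eta$. These sets are nonempty. For $0\le t<n$, the preceding paragraph and expansion give $|Y_{t+1}|>|X_t|$ and $|X_{t+1}|>|Y_t|$. Then $|X_n|>n$, which is impossible. This completes the induction.

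It suffices to prove the lemma for simple paths with at least two edges. Apply the bound to such a path with its first and last edges removed. It shows that $H_{ij}$ exceeds the length of the path by at most $(n-3)(n+1)\eta<1$. Both numbers are integers.
\end{proof}

We now need expanding prices that are mostly zero. Fix one market with $b$ bidders, and drop the subscript $k$. At \emph{temperature} $\tau$, bidder $i$ spreads one unit of demand over its options, and gives option $j$ a share $\pi(i,j)$ proportional to $\exp((v(i,j)-p(j))/\tau)$. The \emph{load} of item $j$ is $\ell(j)=\sum_i\pi(i,j)$. We adjust prices by the proportional allocation rule of Agrawal, Zadimoghaddam and Mirrokni~\cite{AZM}. We halve the temperature between phases, as in the scaling of auction algorithms~\cite{Bertsekas}, and we raise the target load slightly at the same time. The parameters are
\[
J=\lceil3\log_2(nW)\rceil,\quad
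\zeta=\frac{\delta}{8J},\quad
\Lambda=4\ln(nW),\quad
\kappa=(nW)^{-3},\quad
N=\Big\lceil\frac{7\Lambda\ln n}{\zeta^2}\Big\rceil .
\]
Since $W$ is only an upper bound, we may assume that it is large in terms of $\delta$. Then
\begin{equation}\label{eq:params}
ne^{-\Lambda}\le\kappa,\qquad 8n\kappa\le\zeta,\qquad \Lambda W2^{-J}\le\eta .
\end{equation}

\begin{algorithm}[ht]
\caption{Expanding Prices}\label{alg:prices}
\KwIn{A market}
\KwResult{Prices $p$}
$p=0$\\
\For{phase $s=1$ \KwTo $J$}{
 $\tau=W2^{-s}$ and $\rho_s=\exp(-2\delta+8\zeta s)$\\
 \For{round $1$ \KwTo $N$}{
  estimate all loads at temperature $\tau$ within a factor $e^{\zeta}$\\
  raise by $\zeta\tau$ the price of each item whose estimate exceeds $\rho_s$\\
  lower by $\zeta\tau$ the price of every other item, but not below $0$
 }
}
\end{algorithm}

\begin{lemma}\label{lem:prices}
Algorithm~\ref{alg:prices} returns expanding prices, of which at most $(1+9\delta)b$ are positive.
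\end{lemma}

\begin{proof}
Consider phase $s$, and write $\rho=\rho_s$ and $\bar\rho_s=\rho_se^{3\zeta}$. Let $p,\pi,\ell$ be the prices, shares and loads at its end. Let $p^\circ,\pi^\circ,\ell^\circ$ be those at the end of the previous phase, at temperature $2\tau$. For $s=1$ we let $p^\circ=0$ and let $\pi^\circ$ put all demand on the opt-out, so that $\ell^\circ=0$. We show by induction that $\ell\le\bar\rho_s$, so we may assume that $\ell^\circ\le\bar\rho_{s-1}=\rho e^{-5\zeta}$.

\smallskip\noindent\emph{Step 1: loads within a phase.}
In one round a load changes by a factor of at most $e^{2\zeta}$. If a price is raised, its load does not increase, since no other price rises by more. Likewise, if a price is lowered by the full step, its load does not decrease. Considering the last round in which an item was not raised, or the last round in which it was raised, we obtain two facts.
\begin{enumerate}
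\item[(a)] If $j$ was not raised in at least one round of the phase, then $\ell(j)\le\rho e^{3\zeta}$.
\item[(b)] If $j$ was raised in at least one round of the phase and $p(j)>0$, then $\ell(j)\ge\rho e^{-3\zeta}$.
\end{enumerate}

\noindent\emph{Step 2: comparing two phases.}
Let $\Delta=p-p^\circ$, which is zero on the opt-out, and let $\sigma=3\Lambda\tau$. For a bidder $i$, draw $j$ from $\pi(i,\cdot)$ and $j^\circ$ from $\pi^\circ(i,\cdot)$. Except with probability $ne^{-\Lambda}\le\kappa$, the option $j$ is $\Lambda\tau$-good at the prices $p$. Except with probability $\kappa$, the option $j^\circ$ is $2\Lambda\tau$-good at the prices $p^\circ$. This includes $s=1$, where all values are at most $W\le2\Lambda\tau$. When both events hold,
\[
v(i,j)-p(j)\ge v(i,j^\circ)-p(j^\circ)-\Lambda\tau,\qquad
v(i,j^\circ)-p^\circ(j^\circ)\ge v(i,j)-p^\circ(j)-2\Lambda\tau .
\]
Adding these inequalities, we find that
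\begin{equation}\label{eq:couple}
\Delta(j)\le\Delta(j^\circ)+\sigma\quad\text{with probability at least }1-2\kappa .
\end{equation}

\noindent\emph{Step 3: no item stays overloaded.}
For integers $t\ge0$ let $U_t$ be the set of items with $\Delta(j)>t\sigma$. Fact (b) applies to these items. By~\eqref{eq:couple}, each bidder has $\pi(i,U_{t+1})\le\pi^\circ(i,U_t)+2\kappa$. Summing over the bidders,
\[
\rho e^{-3\zeta}|U_{t+1}|\le\rho e^{-5\zeta}|U_t|+2n\kappa .
\]
Since $\rho e^{-3\zeta}\ge1/2$, we get $|U_{t+1}|\le e^{-2\zeta}|U_t|+\zeta/2$ from~\eqref{eq:params}. Hence $|U_{t+1}|\le e^{-\zeta}|U_t|$, and $U_t$ is empty for $t=\lceil\zeta^{-1}\ln n\rceil$. An item raised in every round would have $\Delta(j)=\Gamma$, where $\Gamma=N\zeta\tau>t\sigma$. So there is no such item, and (a) gives $\ell\le\bar\rho_s$. This completes the induction.

\smallskip\noindent\emph{Step 4: few prices are positive.}
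Let $S_s$ be the set of items with positive price after phase $s$, and define their total \emph{shortfall} by
\[
d_s=\sum_{j\in S_s}\big(\bar\rho_s-\ell(j)\big),
\]
with $S_0=\emptyset$ and $d_0=0$. Let $F\subseteq S_s$ consist of the items never raised in this phase. They lie in $S_{s-1}$ and have $\Delta=-\Gamma$. Since $|\Delta|\le\Gamma$, taking expectations in~\eqref{eq:couple} and summing over the bidders gives
\[
\sum_j\big(\ell(j)-\ell^\circ(j)\big)\frac{\Delta(j)}{\Gamma}\le b\Big(\frac\sigma\Gamma+4\kappa\Big)\le\zeta b .
\]
The term of an item in $F$ equals $\ell^\circ(j)-\ell(j)$. The term of an item with $\Delta(j)>0$ is nonnegative, by (b). Every other nonzero term belongs to an item of $S_{s-1}\setminus F$ and is at least $-(\bar\rho_s-\ell^\circ(j))$, because $\ell(j)$ and $\ell^\circ(j)$ are both at most $\bar\rho_s$. Therefore
\[
\sum_{j\in F}\big(\bar\rho_s-\ell(j)\big)
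\le\zeta b+\sum_{j\in S_{s-1}}\big(\bar\rho_s-\ell^\circ(j)\big)
\le\zeta b+d_{s-1}+8\zeta|S_{s-1}| .
\]
By (b), each item of $S_s\setminus F$ has shortfall at most $6\zeta$. With $z=\max_s|S_s|$ we obtain $d_s\le d_{s-1}+\zeta(b+14z)$, and so $d_s\le\delta b+2\delta z$ for every $s$. The loads sum to at most $b$, so
\[
(1-2\delta)|S_s|\le\bar\rho_s|S_s|\le b+d_s\le(1+\delta)b+2\delta z .
\]
Thus $z\le(1+\delta)b/(1-4\delta)\le(1+9\delta)b$.

\smallskip\noindent\emph{Step 5: expansion.}
After the last phase, every load is at most $e^{-\delta+3\zeta}<1-\kappa$. By~\eqref{eq:params}, each bidder puts at least $1-\kappa$ of its demand on $\eta$-good options. If its utility exceeds $\eta$, these options are all items. So a nonempty set $X$ of such bidders has more than $|X|$ items that are $\eta$-good for some member.
\end{proof}

It remains to estimate the loads without looking at individual triangles. We use Cohen's estimator~\cite{Cohen}, which turns sums into minima.

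\begin{lemma}\label{lem:estimate}
The estimates for one round of Algorithm~\ref{alg:cover}, or for one round of Algorithm~\ref{alg:prices} in all $n$ markets, can be computed with $\tO(1)$ min-plus products and $\tO(n^2)$ further time. The failure probability is at most $(nW)^{-c}$, for any chosen constant $c$.
\end{lemma}

\begin{proof}
Let $\xi_1,\dots,\xi_n$ be independent exponential variables of mean $1$. For $a_1,\dots,a_n\ge0$, the variable $\min_t\xi_t/a_t$ is exponential with mean $1/\sum_ta_t$, and is infinite if the sum is zero. Averaging $O(\gamma^{-2}\log(nW))$ independent copies therefore determines $\sum_ta_t$ within a factor $e^{O(\gamma)}$, with failure probability any chosen inverse power of $nW$. It is enough to know each copy within a factor $e^\gamma$. We use the same variables for $n^2$ sums at once and take a union bound. We may assume that every $|\ln\xi_t|$ is $O(\log(nW))$. We take $\gamma$ to be a small constant multiple of $\zeta$, and apply the estimator to two kinds of sums.
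\begin{enumerate}
\item[(i)] For $\sum_t\exp(-X_{it}-Y_{tj})$, the logarithm of the minimum is $\min_t((X_{it}+\ln\xi_t)+Y_{tj})$. After rounding both matrices to multiples of $\gamma/2$, this is one min-plus product.
\item[(ii)] For the count $|\{t: X_{it}+Y_{tj}<V_{ij}\}|$, with integer matrices, we need the least $\xi_t$ among the counted indices. For each power of $e^\gamma$ in the relevant range, we compute one product restricted to the indices with $\xi_t$ below that power. This takes $O(\gamma^{-1}\log(nW))$ products.
\end{enumerate}
Infinite entries of $X$ and $Y$ exclude unwanted terms.

In Algorithm~\ref{alg:cover}, group the triangles on a slot by the counters of their other slots. There are at most $(R+1)^2$ groups, and the weight is constant on each. For the slot $ij^-$ we count the $k$ with $D_{ik}+D_{kj}<D_{ij}$. For the slot $ik^+$ and the apex $k$ we count the $j$ with $-D_{ij}+D_{jk}<-D_{ik}$, and the apex $i$ is symmetric. Within a group, these counts are of kind (ii).

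In Algorithm~\ref{alg:prices}, the normalizing constant of bidder $i$ and the load of item $j$ in market $k$ are
\begin{align*}
C_{ik}&=1+e^{-H_{ik}/\tau}\sum_{j\in\Itm_k}e^{H_{ij}/\tau}\,e^{-(H_{jk}+p_k(j))/\tau},\\
\ell_k(j)&=e^{-(H_{jk}+p_k(j))/\tau}\sum_{i\in\Bid_k}e^{H_{ji}/\tau}\,e^{-H_{ik}/\tau}/C_{ik}.
\end{align*}
Both sums are of kind (i), and we use the estimates of the first in the second. We store all these quantities by their logarithms. Prices are at most $NW$ and $W/\tau\le2(nW)^3$, so the logarithms have size $(nW)^{O(1)}$.
\end{proof}

\begin{theorem}\label{thm:mp}
Given only $D$, we can compute with high probability a repair that changes at most $(4+\eps)\OPT$ pairs, and an increase only repair that changes at most $(3+\eps)\OPT^+$ pairs. The algorithm uses $\tO(1)$ min-plus products and $\tO(n^2)$ further time. For $W=n^{O(1)}$ it runs in time $O(n^{2.997})$.
\end{theorem}

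\begin{proof}
One product tells us whether $D$ is already metric. If it is not, run Algorithm~\ref{alg:cover}, without the slots $e^-$ in the increase only case, and obtain $Z\subseteq B\subseteq A$ from Lemma~\ref{lem:round}. Let $H$ be $D$ with the entries of $Z$ set to zero.

Then $(A,B)$ guards $H$. Indeed, suppose that $ijk\in\T(H)$ has $ik\notin A$ and $jk\notin B$. Since $H_{ij}>0$, none of its sides is in $Z$. So it is broken in $D$, contrary to~\eqref{eq:ZAB}.

Run Algorithm~\ref{alg:prices} in all markets, and form the set $K$. As in~\cite{FRV,FGRSV}, we fill in the remaining pairs by shortest paths. Let $\hD_{ij}$ be the smaller of $W$ and the distance from $i$ to $j$ in the graph $K$ with lengths $H$. This matrix is metric, and repeated squaring computes it with $\lceil\log_2n\rceil$ products. By Lemma~\ref{lem:paths} we have $H\preceq\hD$, and hence $\hD=H=D$ on $K$. In the increase only case $H=D$, so $D\preceq\hD$.

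By Lemma~\ref{lem:prices}, the number of pairs outside $K$ is at most
\[
|A|+(1+9\delta)\sum_k|\Bid_k|\le(1+9\delta)\big(|A|+2|B|\big).
\]
By Lemmas~\ref{lem:cover} and~\ref{lem:round}, this is at most $(1+9\delta)e^{7\delta}$ times $4\,\OPT$ or $3\,\OPT^+$, respectively. Choose $\delta$ small in terms of $\eps$. There are $R+1+JN=\tO(1)$ rounds of estimates, and we apply Lemma~\ref{lem:estimate} to each with fresh randomness. The last statement follows from~\cite{SY}.
\end{proof}

\section{Conclusions}

Constant factor metric repair takes about as long as reading the list of broken triangles, and without the list it takes about as long as a min-plus product. Any faster min-plus algorithm improves Theorem~\ref{thm:mp} directly. Our best time bounds rely on flow and matrix algorithms that are not currently practical, and we have not run experiments. Algorithm~\ref{alg:local}, however, needs only standard matching and shortest path routines, and its local problems can be solved in parallel.

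The best approximation factor remains open, since the reduction from vertex cover gives hardness only below $2$. For increase only repair, our loss comes from Lemma~\ref{lem:sparse}, where each pair of $B$ pays for a change at both of its endpoints. An algorithm that charged it only once would achieve the factor $2$. It would also be interesting to remove the dependence on $\log W$ from the almost linear running times.

\end{document}
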